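# On the Load Region of D2D Coded Caching with Symmetric Uncoded Cache Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In device-to-device (D2D) coded caching, $K$ users serve each other's requests from their caches, and a scheme is usually judged by the sum of the $K$ transmitted loads. We ask which vectors of individual loads are achievable. We determine this region exactly for every $K$, every symmetric uncoded placement and every set of requesting users, provided that there are at least as many files as requesters. One-shot XOR delivery inside each multicast group attains the whole region, so coding across groups, nonlinear coding and interaction give no gain. Equivalently, we obtain an explicit formula for the minimum delivery cost when each user has its own cost per transmitted bit. The main step is a new weighted converse, valid for distinct requests under any uncoded placement. An example shows that the acyclic index coding bound, applied to each sender, cannot replace it. Finally, suppose that the requesters and the costs are revealed after placement, and that their law is invariant under permutations of the users. With the same condition on the number of files, the Maddah-Ali–Niesen placement minimizes the expected worst-case cost among all uncoded placements, for every such law with finite mean.

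## I. Introduction

Caching moves traffic away from the busy hours of a network by storing content in the users' devices ahead of time. In a D2D network the devices also carry the remaining traffic. They are rarely equally able to do so. One has a nearly empty battery, another has a slow radio, and a third requests nothing and is free to help. These circumstances are usually unknown when the caches are filled.

The standard model has two phases. In the *placement phase* a server fills the caches. In the *delivery phase* the requests are revealed and served. Maddah-Ali and Niesen (MAN) [1] showed that a symmetric uncoded placement lets one coded transmission serve many users. Ji, Caire and Molisch (JCM) [2] carried this idea over to D2D networks, where the server takes no part in delivery. With $K$ users, $N$ files and caches of $M=tN/K$ files, $t$ an integer, their scheme has sum load $(K-t)/t$, divided equally among the users.

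Yapar, Wan, Schaefer and Caire [3] improved this scheme for repeated requests. They also gave a converse for uncoded placement and *one-shot* delivery, in which every needed bit is decoded from a single sender. Their method treats the network as $K$ shared links and applies the acyclic index coding bound [4] to each. For $N\ge K$, Krishnan, Natarajan and Lalitha [5] removed the one-shot assumption, using a bound that originates in coded distributed computing [6].

The model of [3] assigns a load $R_k$ to each user, but all these results concern $R_1+\dots+R_K$. It is observed in [3] that the subfiles are divided among the senders only at delivery time. This freedom can be used to move work from one device to another, which raises the question of this paper:

> *Once the caches are filled, which vectors $(R_1,\dots,R_K)$ are achievable, and does one-shot delivery reach all of them?*

The closest earlier results are the following. Users that transmit nothing at all are studied in [7]–[9]. For distributed computing, Yan, Wigger, Yang and Tang [10] found the optimal sum load when some nodes drop out before the exchange. Shakya, Li and Chen [11] imposed per-node load constraints and designed the storage with knowledge of them. Their exact results concern two or three nodes, and two extreme regimes for more nodes. Ibrahim, Zewail and Yener [12] used unequal splitting to reduce the sum load with unequal caches. Users without a request appear in the three-user results of [13]. When every user must learn *all* the data, the region of individual loads is the omniscience region of Csiszár and Narayan [14]. To our knowledge, the region was not known for D2D caching with general $K$.

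### A. Our Contributions

In items 1, 3 and 4 the number of requesters is at most $N$.

1. We determine the load region of every symmetric uncoded placement, for every set of requesters (Theorem 1). It is the Minkowski sum of the regions of the separate multicast groups, and one-shot delivery attains it.
2. We prove a lower bound on $\sum_i w_iR_i$ for all positive weights, all uncoded placements with distinct requests, and all interactive protocols with a fixed schedule (Theorem 2). With equal weights and all users requesting, it reduces to the bound of [6].
3. We show that the MAN placement is optimal among uncoded placements for every exchangeable law of the requesters and costs with finite mean (Theorem 3).
4. We show that the per-sender acyclic bound of [3], [12] does not give the region, even for one-shot schemes. We also show that for $t=2$ and $K\ge4$, with all users requesting, the region has a facet whose coefficients are the first $K$ Fibonacci numbers (Proposition 1).

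The achievable scheme is the JCM scheme with unequal splitting, as in [12]. The new ingredients are the converse and a convexity lemma. The converse builds on the chain-rule proof of Shearer's inequality [15], [16], and handles interaction in the manner of [14].

Section II gives the model and the background, and Section III states the results. Section IV describes the scheme, Section V treats the choice of placement, and Section VI gives a numerical example. The converse is proved in Appendix A.

## II. Problem Setting and Related Background

### A. Notation

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $S\setminus k$ for $S\setminus\{k\}$. The symbol $|\cdot|$ denotes the size of a set or the length of a bit string. For $\mathbf w\in\mathbb R^K$ and $J\subseteq[K]$, let $w(J)=\sum_{i\in J}w_i$. A minimum over the empty set is $\infty$.

### B. Problem Setting

The library consists of $N$ files $W_1,\dots,W_N$, each of $F$ bits. All bits are independent and uniform. Each of $K\ge2$ users stores at most $MF$ of these bits, so the placement is *uncoded*. Let $W_{q,V}$ be the part of file $q$ stored by exactly the users in $V$. Every bit must be stored somewhere, so $W_{q,\emptyset}$ is empty.

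At delivery time a set $D\subseteq[K]$ of *requesters* is revealed, together with their requests $(d_k)_{k\in D}$. The other users are *idle*: they want nothing but may transmit. We assume $|D|\le N$.

A *delivery protocol* is a finite sequence $X=(X_1,X_2,\dots)$ of broadcast messages. Each message is a function of its sender's cache and of all earlier messages. The senders and the lengths of the messages may depend on the placement and the requests, but not on the file contents. Every $k\in D$ must recover $W_{d_k}$ from $X$ and its own cache. If user $i$ sends at most $R_iF$ bits for each $i$, the protocol *meets* the load vector $\mathbf R=(R_1,\dots,R_K)$. This class contains the protocols of [3], where every message depends on its sender's cache alone.

**Definition 1 (Symmetric placement).** Let $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_K)$ be a rational probability vector. The symmetric placement with profile $\boldsymbol\alpha$ has
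$$|W_{q,V}|=\alpha_{|V|}F\Big/\binom K{|V|}.$$
For rational $t=KM/N\in[1,K]$, the *MAN placement* is the one whose profile has mean $t$ and is supported on $\lfloor t\rfloor$ and $\lceil t\rceil$.

**Definition 2 (Load region).** The region $\mathcal R(\boldsymbol\alpha,D)$ is the closure of the set of vectors $\mathbf R$ with the following property. For some $F$, under the symmetric placement with profile $\boldsymbol\alpha$, every request vector $(d_k)_{k\in D}$ is served by a protocol that meets $\mathbf R$.

A *group* is a set $S\subseteq[K]$ with $|S|\ge2$ and $S\cap D\ne\emptyset$. Let $\mathcal G$ be the family of all groups, and let $\mathcal G_i$ be the family of those containing user $i$. In group $S$, each requester $k\in S\cap D$ needs $W_{d_k,S\setminus k}$, which all other members of $S$ store. Under a symmetric placement these subfiles have the same length $\ell_SF$, where
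$$\ell_S=\alpha_{|S|-1}\Big/\binom K{|S|-1}.$$

### C. Main Background Results

In this subsection $D=[K]$ and the requests are distinct. We recall these results for comparison only. Our proofs do not depend on them.

*1) Equal splitting [2].* For integer $t$, every member of a group of size $t+1$ sends one XOR whose length is $1/t$ of a subfile. Each user then has load
$$r_0=\frac{K-t}{Kt}.$$

*2) The per-sender acyclic bound [3], [12].* In a one-shot scheme, let $z^i_{k,S}F$ be the number of bits of $W_{d_k,S\setminus k}$ that user $k$ decodes from user $i$. Then
$$\sum_{i\in S\setminus k}z^i_{k,S}\ge\ell_S,\qquad R_i\ge\sum_{S\in\mathcal G_i}z^i_{\mathrm{first}(S\setminus i),\,S}.\tag{1}$$
The second inequality holds for every ordering of $[K]\setminus i$, and $\mathrm{first}(T)$ denotes the earliest element of $T$ in that ordering.

*3) The sum-load bound [6], [5].* For every uncoded placement and every non-interactive delivery,
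$$F\sum_iR_i\ \ge\ \sum_k\ \sum_{\emptyset\ne V\subseteq[K]\setminus k}\frac{|W_{d_k,V}|}{|V|}.\tag{2}$$

## III. Main Results

Let $w_i>0$ be the cost per unit of load of user $i$. For example, $w_i$ may be the energy per bit, or the reciprocal of the user's transmission rate. For a group $S$, define
$$\sigma_S=\min_{J\subseteq S\cap D,\ |J|\ge2}\frac{w(J)}{|J|-1},\qquad
\kappa_S=\min\Big\{\sigma_S,\ \min_{i\in S\setminus D}w_i\Big\}.\tag{3}$$
We have $\sigma_S=\infty$ when $S$ has only one requester. Such a group has an idle member, so $\kappa_S$ is always finite. We set $\kappa_S=0$ if $S\cap D=\emptyset$.

**Theorem 1 (Load region).** *Consider a symmetric uncoded placement with profile $\boldsymbol\alpha$, and let $|D|\le N$. For $\mathbf R\ge0$, the following are equivalent.*

*(a) $\mathbf R\in\mathcal R(\boldsymbol\alpha,D)$.*

*(b) There are numbers $r_{i,S}\ge0$, for $S\in\mathcal G$ and $i\in S$, such that*
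$$\sum_{i\in S\setminus k}r_{i,S}\ge\ell_S\quad(S\in\mathcal G,\ k\in S\cap D),\qquad\sum_{S\in\mathcal G_i}r_{i,S}\le R_i\quad(i\in[K]).\tag{4}$$

*(c) For every positive cost vector $\mathbf w$,*
$$\sum_iw_iR_i\ \ge\ \sum_{S\in\mathcal G}\ell_S\,\kappa_S.\tag{5}$$

*The region is attained by non-interactive one-shot delivery. For each $\mathbf w$, the right side of (5) is the minimum cost.*

The scheme is given in Section IV. The converse follows from a bound that does not require symmetry. For $s>0$, put
$$\theta_k(s)=\Big(1-\frac{w_k}s\Big)^+,\qquad\theta_k(\infty)=1.$$

**Lemma 1.** *Every group $S$ satisfies $\sum_{k\in S\cap D}\theta_k(\sigma_S)=1$.*

*Proof.* This is clear if $|S\cap D|=1$. Otherwise consider the continuous function
$$f(s)=\sum_{k\in S\cap D}\theta_k(s)=\max_{J\subseteq S\cap D}\Big(|J|-\frac{w(J)}s\Big).$$
Sets with $|J|\le1$ give values below $1$. Hence $f(s)\ge1$ exactly when $s\ge\sigma_S$, and continuity gives $f(\sigma_S)=1$. ∎

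The numbers $\theta_k(\sigma_S)$ therefore divide the cost $\kappa_S$ among the requesters of the group. The next theorem says that every protocol costs at least the sum of these shares.

**Theorem 2 (Weighted converse).** *Consider any uncoded placement, any set $D$ of users with distinct requests, and any delivery protocol that meets $\mathbf R$. For every positive $\mathbf w$,*
$$F\sum_{i=1}^Kw_iR_i\ \ge\ \sum_{S\in\mathcal G}\kappa_S\sum_{k\in S\cap D}\theta_k(\sigma_S)\,|W_{d_k,S\setminus k}|.\tag{6}$$

The proof is in Appendix A. If $D=[K]$ and all weights equal $1$, then $\kappa_S\theta_k(\sigma_S)=1/(|S|-1)$, and (6) becomes (2).

Next let the state $(D,\mathbf w)$ be random and unknown during placement. Call its law *exchangeable* if it is invariant under permutations of the users. The *expected worst-case cost* of a placement is
$$\mathbb E\Big[\max_{(d_k)_{k\in D}}\ \min_{\text{protocol}}\ \sum_iw_iR_i\Big].$$

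**Theorem 3 (Optimal placement).** *Let $(D,\mathbf w)$ have an exchangeable law with $|D|\le N$ and $\mathbb E\,w_1<\infty$, and let $t=KM/N\in[1,K]$ be rational. The MAN placement, with a suitable file size, minimizes the expected worst-case cost over all file sizes and all uncoded placements. For integer $t$ the minimum is*
$$C_t=\frac{K-t}{t+1}\,\mathbb E\,\kappa_{[t+1]}\quad(t<K),\qquad C_K=0.\tag{7}$$
*Between consecutive integers it is the linear interpolation of these values.*

*In particular, fix $D$ and $\mathbf R$ with $|D|\le N$. Suppose that some uncoded placement with cache size $M$ serves all requests of $D$ within the loads $\mathbf R$, under every simultaneous relabeling of $(D,\mathbf R)$. Then $\mathbf R$ lies in the load region of the MAN placement.*

The proof is in Section V. The next two statements are proved in Appendix C.

**Corollary 1.** *Consider the MAN placement with integer $t\in[K-1]$.*

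*(a) With $L\le N$ requesters, the minimum sum load is*
$$\frac{\binom K{t+1}-\binom{K-L}{t+1}+\frac1t\binom L{t+1}}{\binom Kt}.$$

*(b) Let $D=[K]$, $N\ge K$ and $w_1\le\dots\le w_K$. Equal splitting minimizes the cost if and only if $(t-1)w_K\le w_1+\dots+w_t$.*

*(c) Let $D=[K]$, $N\ge K$, $t\ge2$ and $0\le\varepsilon\le r_0$. If one user's load is limited to $r_0-\varepsilon$, the minimum sum load is $Kr_0+\varepsilon/(t-1)$.*

**Proposition 1.** *Consider the MAN placement with $D=[K]$ and $N\ge K$.*

*(a) For $K=7$, $t=3$ and $\mathbf w=(2,2,2,2,2,3,3)$, the minimum of $\sum_iw_iR_i$ over nonnegative solutions of (1) is strictly smaller than the true minimum cost.*

*(b) For $t=2$ and every $K\ge4$, inequality (5) with the Fibonacci weights $\mathbf w=(1,1,2,3,5,8,\dots)$ defines a facet of the load region.*

**Remark 1.** Let $D=[K]$ and let $t$ be an integer. Give cost $1$ to $Q\ge K-t+1$ users and cost $2$ to the others. Every group of size $t+1$ then has an optimal set $J$ in (3) made of cheap users only. The right side of (5) becomes, up to normalization, the load found in [10] for $Q$ active nodes. That load thus corresponds to one supporting hyperplane of the region. By Proposition 1(b), the region can have facets with $K-1$ distinct coefficients.

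## IV. A One-Shot Scheme for the Whole Region

### A. Delivery Phase

Let $(r_{i,S})$ satisfy (4), and fix any requests. For each group $S$ and each $k\in S\cap D$, split $W_{d_k,S\setminus k}$ into pieces $W^i_{k,S}$, $i\in S\setminus k$, of lengths at most $\lceil r_{i,S}F\rceil$. The first condition in (4) makes this possible. User $i\in S$ broadcasts
$$Y^i_S=\bigoplus_{k\in(S\cap D)\setminus i}W^i_{k,S},$$
with shorter pieces padded by zeros.

User $i$ stores every term of $Y^i_S$. A requester $k\in S\setminus i$ stores every term except its own, and so recovers $W^i_{k,S}$. The delivery is therefore one-shot. User $i$ sends at most $R_iF+2^K$ bits. Letting $F$ grow proves that (b) implies (a) in Theorem 1.

For given costs, two kinds of *sender set* suffice in a group $S$:

- a single idle member $i$, with $r_{i,S}=\ell_S$;
- a set $J\subseteq S\cap D$ with $|J|\ge2$, with $r_{i,S}=\ell_S/(|J|-1)$ for each $i\in J$.

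The other members of the group send nothing. Both choices satisfy the first condition in (4), and the cheapest sender set costs $\ell_S\kappa_S$. No rounding is needed if all subfile lengths are divisible by $(K-1)!$.

### B. Proof of Theorem 1

To see that (a) implies (c), choose distinct requests, which is possible because $|D|\le N$. Substitute $|W_{d_k,S\setminus k}|=\ell_SF$ in (6) and apply Lemma 1.

It remains to show that (c) implies (b). Let $P$ be the set of vectors satisfying (b). It is a nonempty polyhedron in $\mathbb R_+^K$, and it is closed under increasing any coordinate. Choosing the cheapest sender sets gives, for every positive $\mathbf w$,
$$\min_{\mathbf x\in P}\mathbf w\cdot\mathbf x\ \le\ \sum_S\ell_S\kappa_S.\tag{8}$$

Suppose that $\mathbf R\ge0$ lies outside $P$. By separation there is $\mathbf u\ge0$ with $\mathbf u\cdot\mathbf R<\min_P\mathbf u\cdot\mathbf x$. For small $\eta>0$, the positive vector $\mathbf w=\mathbf u+\eta\mathbf 1$ satisfies
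$$\mathbf w\cdot\mathbf R<\min_P\mathbf u\cdot\mathbf x\le\min_P\mathbf w\cdot\mathbf x .$$
By (8), $\mathbf R$ violates (5). This proves the equivalence, and (8) also shows that (5) is attained. ∎

*Example.* Let $K=N=4$, $t=2$ and $D=[4]$. Write $x_i=6R_i$ for the load measured in subfiles. A triple with costs $a\le b\le c$ has $\kappa=\min\{a+b,\ (a+b+c)/2\}$. The right side of (5) therefore extends continuously to $\mathbf w\ge0$, and it is linear on each cone cut out of the orthant by the hyperplanes $w_i=w_j+w_l$. Up to order and scale, the extreme rays of these cones are
$$(0,0,0,1),\ (0,0,1,1),\ (0,1,1,1),\ (0,1,1,2),\ (1,1,1,2),\ (1,1,2,3).$$
So the region consists of the vectors $\mathbf x\ge0$ that satisfy, for all distinct $i,j,l,m$,
$$x_i+x_j\ge2,\qquad x_i+x_j+x_l\ge\tfrac92,\qquad x_i+x_j+2x_l\ge5,$$
$$x_i+x_j+x_l+2x_m\ge\tfrac{15}2,\qquad x_i+x_j+2x_l+3x_m\ge10 .$$
The JCM scheme is the point $(\frac32,\frac32,\frac32,\frac32)$.

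**Remark 2.** The proof uses symmetry only through the fact that the subfiles needed within one group have equal lengths. This remains true if a server holding the whole library is added as an idle user $0$. The same proof then gives the region of $(R_0,R_1,\dots,R_K)$ when both the server and the devices may transmit.

## V. Optimal Placement When the Costs Are Not Known in Advance

This section proves Theorem 3. For $2\le n\le K$, define
$$g(n)=\frac1n\,\mathbb E\,\kappa_{[n]},$$
so that $C_t=(K-t)\,g(t+1)$ for $t<K$. The following lemma is proved in Appendix B.

**Lemma 2.** *For every exchangeable law with finite mean, the sequence $C_1,\dots,C_K$ is nonincreasing and convex.*

Fix an uncoded placement and put $x_V=\frac1{NF}\sum_q|W_{q,V}|$. The file size and the cache size give
$$\sum_Vx_V=1,\qquad\sum_V|V|\,x_V\le t.\tag{9}$$

For fixed $(D,\mathbf w)$, average (6) over all vectors of distinct requests. Each $d_k$ is then uniform on $[N]$. The worst-case cost is at least this average, which is
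$$\sum_{V\ne\emptyset}x_V\sum_{k\notin V}y_{k,V\cup\{k\}}.\tag{10}$$
Here $y_{k,S}=\kappa_S\,\theta_k(\sigma_S)$ if $k\in D$, and $y_{k,S}=0$ otherwise.

By Lemma 1, $\sum_{k\in S}y_{k,S}=\kappa_S$. Exchangeability then gives $\mathbb E\,y_{k,S}=g(|S|)$ for every $k\in S$. Hence the expectation of (10) is $\sum_Vx_VC_{|V|}$. By (9), Lemma 2 and Jensen's inequality, this is at least the interpolation of $C_1,\dots,C_K$ at $t$.

With the cheapest sender sets of Section IV, a symmetric placement has expected cost
$$\sum_{s=1}^{K-1}\frac{\alpha_s}{\binom Ks}\binom K{s+1}\,\mathbb E\,\kappa_{[s+1]}=\sum_{s=1}^K\alpha_sC_s .$$
For the MAN profile this equals the lower bound.

For the last assertion, fix a positive $\mathbf w$ and relabel $(D,\mathbf w)$ by a uniformly random permutation. The given placement has expected worst-case cost at most $\mathbf w\cdot\mathbf R$. The MAN placement has the same cost $\sum_S\ell_S\kappa_S$ under every relabeling, and it is optimal. Hence (5) holds for every positive $\mathbf w$, and Theorem 1 applies. ∎

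## VI. Numerical Evaluations

Let $K=N=10$ and $t=3$, with all users requesting. Five users have cost $1$ and five have cost $c\ge1$. Equal splitting costs $7(1+c)/6$. By Corollary 1(b), it is optimal exactly when $c\le3/2$.

There are $5,\ 50,\ 100,\ 50,\ 5$ groups of size four with $4,3,2,1,0$ cheap members. For $c\ge2$ their costs $\kappa_S$ are $\frac43,\ \frac32,\ 2,\ c+\frac13,\ \frac{4c}3$. Since $\ell_S=1/120$, the minimum cost is $(179+34c)/72$.

| $c$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Equal splitting [2], [3] | 2.33 | 3.50 | 5.83 | 12.83 |
| Optimum (Theorem 1) | 2.33 | 3.43 | 4.38 | 7.21 |

If the five cheap users are chosen uniformly at random after placement, Theorem 3 shows that no uncoded placement improves on the second row.

## VII. Conclusions

For symmetric uncoded placement and at least as many files as requesters, we characterized all achievable vectors of individual D2D loads. Each multicast group can be served separately, with one-shot decoding, without any loss. When the requesters and costs are exchangeable and unknown in advance, the MAN placement is the best uncoded placement whatever their law.

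Three cases are not covered: coded placement, more requesters than files, and the design of the placement when the cost of each particular user is known beforehand. In the last case, Theorem 2 still gives a lower bound for every uncoded placement.

## Appendix A: Proof of the Weighted Converse

The proof reveals the data of the groups gradually, cheapest first, and tracks how much entropy remains in each user's messages.

### A. Entropy of One User's Messages

For $S\in\mathcal G$, let
$$U_S=(W_{d_k,S\setminus k}:k\in S\cap D).$$
For $\mathcal E\subseteq\mathcal G$, let $U_{\mathcal E}=(U_S:S\in\mathcal E)$. The requests are distinct, so all these subfiles are disjoint and the $U_S$ are independent.

Fix every other bit of the library to zero. The protocol remains correct, and $X$ becomes a function of $U_{\mathcal G}$. The cache of user $i$ reduces to
$$Z_i=\big(W_{d_k,S\setminus k}:S\in\mathcal G_i,\ k\in(S\cap D)\setminus i\big).$$
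A requester $k$ must decode $T_k=(W_{d_k,S\setminus k}:S\in\mathcal G_k)$. The pair $(Z_k,T_k)$ consists of exactly the bits of $U_{\mathcal G_k}$.

Write $X^{j-1}=(X_1,\dots,X_{j-1})$, and define
$$h_i(\mathcal E)=\sum_{j:\ X_j\text{ is sent by }i}H(X_j\mid X^{j-1},U_{\mathcal E}).$$
These functions have three properties.

- **(P1)** $0\le h_i(\mathcal E)\le R_iF$, and $h_i(\mathcal E)$ does not increase when $\mathcal E$ grows.
- **(P2)** $\sum_ih_i(\mathcal E)=H(X\mid U_{\mathcal E})$, by the chain rule.
- **(P3)** $h_i(\mathcal E)=0$ if $\mathcal G_i\subseteq\mathcal E$, because $U_{\mathcal E}$ then determines $Z_i$.

**Lemma 3.** *For every $k\in D$ and every $\mathcal E\subseteq\mathcal G$,*
$$I(X;U_{\mathcal G_k}\mid U_{\mathcal E})\ \ge\ h_k(\mathcal E)+\sum_{S\in\mathcal G_k\setminus\mathcal E}|W_{d_k,S\setminus k}| .$$

*Proof.* The left side equals $I(X;Z_k\mid U_{\mathcal E})+I(X;T_k\mid Z_k,U_{\mathcal E})$.

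Expand the first term as $\sum_jI(X_j;Z_k\mid X^{j-1},U_{\mathcal E})$ and keep only the messages sent by $k$. Each of them is a function of $(Z_k,X^{j-1})$, so together they contribute $h_k(\mathcal E)$.

Since $T_k$ is a function of $(X,Z_k)$, the second term equals $H(T_k\mid Z_k,U_{\mathcal E})$. By independence, this is the sum in the statement. ∎

### B. A Shearer-Type Inequality with Thresholds

Each $\theta_k$ is continuous and nondecreasing on $(0,\infty)$, and it runs from $0$ to $1$. It is therefore the distribution function of a probability measure $d\theta_k$. Let
$$\mathcal L_s=\{S\in\mathcal G:\sigma_S<s\}.$$

**Lemma 4.** *For every $\mathcal E\subseteq\mathcal G$,*
$$\sum_{k\in D}\int I(X;U_{\mathcal G_k}\mid U_{\mathcal E\cup\mathcal L_s})\,d\theta_k(s)\ \le\ H(X\mid U_{\mathcal E}).$$

*Proof.* List the groups outside $\mathcal E$ as $S_1,\dots,S_m$, in nondecreasing order of $\sigma_S$. Put
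$$\delta_n=I(X;U_{S_n}\mid U_{\mathcal E},U_{S_1},\dots,U_{S_{n-1}}).$$
Since $X$ is a function of $U_{\mathcal G}$, we have $\sum_n\delta_n=H(X\mid U_{\mathcal E})$.

Fix $k$ and $s$, and expand $I(X;U_{\mathcal G_k}\mid U_{\mathcal E\cup\mathcal L_s})$ by the chain rule in the order of the list. There is one term for each $n$ with $k\in S_n$ and $\sigma_{S_n}\ge s$. This term has the form $I(X;U_{S_n}\mid U_{\mathcal A})$ with
$$\mathcal A\subseteq\mathcal E\cup\{S_1,\dots,S_{n-1}\},$$
because every group in $\mathcal L_s\setminus\mathcal E$ precedes $S_n$.

By independence, the term equals $H(U_{S_n})-H(U_{S_n}\mid X,U_{\mathcal A})$. Enlarging $\mathcal A$ to $\mathcal E\cup\{S_1,\dots,S_{n-1}\}$ cannot decrease this difference, so the term is at most $\delta_n$. Thus
$$I(X;U_{\mathcal G_k}\mid U_{\mathcal E\cup\mathcal L_s})\le\sum_{n:\ k\in S_n}\delta_n\,\mathbf 1\{s\le\sigma_{S_n}\}.$$

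Integrate against $d\theta_k(s)$ and sum over $k\in D$. The right side becomes
$$\sum_n\delta_n\sum_{k\in S_n\cap D}\theta_k(\sigma_{S_n}),$$
which equals $\sum_n\delta_n$ by Lemma 1. ∎

### C. Integration over the Cost Level

For $v>0$, let
$$\mathcal E_v=\{S\in\mathcal G:\kappa_S<v\},\qquad\rho_i(v)=h_i(\mathcal E_v).$$
Each $\rho_i$ is a bounded step function that vanishes for $v>\max_S\kappa_S$. All the integrals below are therefore finite.

Since $\kappa_S\le\sigma_S$, we have $\mathcal E_v\cup\mathcal L_s\subseteq\mathcal E_{\max\{v,s\}}$. Property (P1) then gives
$$h_k(\mathcal E_v\cup\mathcal L_s)\ge\rho_k(\max\{v,s\}).$$
Apply Lemma 4 with $\mathcal E=\mathcal E_v$. Rewrite its right side by (P2), and bound each integrand from below by Lemma 3. For every $v>0$, this gives
$$\sum_{i=1}^K\rho_i(v)\ \ge\sum_{S:\ \kappa_S\ge v}\ \sum_{k\in S\cap D}\theta_k(\sigma_S)\,|W_{d_k,S\setminus k}|\ +\ \sum_{k\in D}\int\rho_k(\max\{v,s\})\,d\theta_k(s).\tag{11}$$

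Now integrate (11) over $v\in(0,\infty)$. The first term on the right integrates to the right side of (6), which we call $B$.

For the last term, note that the set $\{(v,s):\max\{v,s\}\le u\}$ has measure
$$u\,\theta_k(u)=(u-w_k)^+$$
under $dv\times d\theta_k(s)$. The image of this measure under $(v,s)\mapsto\max\{v,s\}$ is therefore Lebesgue measure on $(w_k,\infty)$. Hence
$$\int_0^\infty\!\!\int\rho_k(\max\{v,s\})\,d\theta_k(s)\,dv=\int_{w_k}^\infty\rho_k(u)\,du .$$
Subtracting these integrals from both sides, we obtain
$$\sum_{k\in D}\int_0^{w_k}\rho_k(v)\,dv+\sum_{i\notin D}\int_0^\infty\rho_i(v)\,dv\ \ge\ B.\tag{12}$$

If $i$ is idle, every $S\in\mathcal G_i$ has $\kappa_S\le w_i$. By (P3), $\rho_i(v)=0$ for $v>w_i$. So the left side of (12) equals $\sum_{i=1}^K\int_0^{w_i}\rho_i(v)\,dv$. By (P1), this is at most $F\sum_iw_iR_i$, which proves Theorem 2. ∎

**Remark 3.** Suppose that the protocol errs with probability at most $\epsilon$. Fix the bits outside $U_{\mathcal G}$ to a value for which the conditional error probability is at most $\epsilon$. Fano's inequality weakens Lemma 3 by at most $1+\epsilon F$. For $v>\max_S\kappa_S$, both sides of (11) vanish. Thus (6) is weakened by at most $K(1+\epsilon F)\max_S\kappa_S$. Allowing an error probability that vanishes as $F\to\infty$ does not enlarge the region.

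## Appendix B: Proof of Lemma 2

We use two facts that follow from (3). Let $S'\subseteq S$ both be groups. First, $\kappa_{S'}\ge\kappa_S$. Second, equality holds if $S'$ contains a cheapest sender set of $S$.

*The function $g$ is nonincreasing.* Let $|S|=n\ge3$. At most one member of $S$ is its only requester, so
$$\sum_{i\in S}\kappa_{S\setminus i}\ge(n-1)\kappa_S .$$
Taking expectations gives $g(n-1)\ge g(n)$.

*The function $g$ is convex.* Let $|S|=n\ge4$, and put
$$\Delta=\binom{n-1}2\kappa_S-(n-2)\sum_{i\in S}\kappa_{S\setminus i}+\sum_{\{i,j\}\subseteq S}\kappa_{S\setminus\{i,j\}} .$$
By exchangeability,
$$\mathbb E\,\Delta=\tfrac12\,n(n-1)(n-2)\,\big[g(n)-2g(n-1)+g(n-2)\big].$$
We show that $\Delta\ge0$ for every $(D,\mathbf w)$. Let $a_i=\kappa_{S\setminus i}-\kappa_S$, $a_{ij}=\kappa_{S\setminus\{i,j\}}-\kappa_S$ and $A=\sum_ia_i$. Then
$$\Delta=\kappa_S-(n-2)A+\sum_{\{i,j\}}a_{ij}.$$
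If $S$ has no requester, then $\Delta=0$. Otherwise let $J$ be a cheapest sender set of $S$.

1. *One requester $k$.* Here $J=\{i\}$ with $i$ idle, and $A=a_i-\kappa_S$. The $n-1$ pairs containing $k$ contribute $-\kappa_S$ each. The other $n-2$ pairs containing $i$ contribute at least $a_i$ each. The remaining pairs contribute $0$. Hence $\Delta\ge0$.

2. *Two requesters $k,l$.* Here $a_i\ge0$ for all $i$, and $a_i=0$ outside $J$. We have $a_{kl}=-\kappa_S$, while every other pair has $a_{ij}\ge\max\{a_i,a_j\}$. The set $J$ is either $\{k,l\}$ or a single idle user. In both cases each member of $J$ lies in at least $n-2$ pairs other than $\{k,l\}$, and no such pair contains two members of $J$. Hence $\sum a_{ij}\ge(n-2)A-\kappa_S$, and $\Delta\ge0$.

3. *At least three requesters.* Again $a_i\ge0$, with $a_i=0$ outside $J$. Now every pair has $a_{ij}\ge\max\{a_i,a_j\}$. Let $m=|J|$. The pairs with exactly one member in $J$ contribute at least $(n-m)A$. The pairs inside $J$ contribute at least $(m-1)A/2$. Therefore
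$$\Delta\ge\kappa_S-\frac{m-3}2\,A .$$
This is nonnegative if $m\le3$. If $m\ge4$, then $J\setminus i$ is a sender set of $S\setminus i$ for each $i\in J$, and $w(J)=(m-1)\kappa_S$. So
$$A\le\sum_{i\in J}\frac{w(J)-w_i}{m-2}-m\kappa_S=\frac{\kappa_S}{m-2},$$
and again $\Delta\ge0$.

*The sequence $C_t$.* It is nonincreasing because $g$ is nonnegative and nonincreasing. For $2\le t\le K-2$,
$$C_{t-1}-2C_t+C_{t+1}=(K-t)\big[g(t)-2g(t+1)+g(t+2)\big]+g(t)-g(t+2)\ \ge\ 0 .$$
For $t=K-1\ge2$, the second difference is $2g(K-1)-2g(K)\ge0$. ∎

## Appendix C: Proofs of Corollary 1 and Proposition 1

### A. Corollary 1

(a) Take all weights equal to $1$. There are $\binom K{t+1}-\binom{K-L}{t+1}$ groups of size $t+1$. Those with an idle member have $\kappa_S=1$. The other $\binom L{t+1}$ have $\kappa_S=1+1/t$.

(b) Equal splitting is optimal exactly when $\sigma_S=w(S)/t$ for every $S$ of size $t+1$. At $s=w(S)/t$ we have $\sum_{k\in S}(1-w_k/s)=1$. The function $f$ in the proof of Lemma 1 is strictly increasing where it is positive. Hence $\sigma_S=s$ exactly when $f(s)=1$, that is, when no term $1-w_k/s$ is negative. This says that $(t-1)w_k\le w(S\setminus k)$ for all $k\in S$. The strongest of these conditions is the stated one.

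(c) Let user $K$ be the limited user. Give it weight $t/(t-1)$, and give the others weight $1$. By (b), equal splitting is optimal for these weights, so
$$\sum_iR_i+\frac{R_K}{t-1}\ \ge\ Kr_0+\frac{r_0}{t-1}.$$
This gives the lower bound. In each group $S\ni K$, the sender sets $S$ and $S\setminus K$ have the same cost. Using $S\setminus K$ on a fraction $\varepsilon/r_0$ of the data of each such group gives $R_K=r_0-\varepsilon$ and equality above. ∎

### B. Proposition 1

(a) Call the five users of cost $2$ *cheap* and the two of cost $3$ *expensive*. We measure lengths in subfiles. There are $5$, $20$ and $10$ groups of size four with zero, one and two expensive members. Their costs $\kappa_S$ are $8/3$, $3$ and $10/3$. By Theorem 1, the true minimum cost is $960/9$.

Choose the lengths $z^i_{k,S}$ according to the types of the sender $i$ and the receiver $k$:

| Expensive members of $S$ | cheap → cheap | cheap → expensive | expensive → any |
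|---|---|---|---|
| 0 | $1/3$ | – | – |
| 1 | $1/2$ | $1/3$ | $0$ |
| 2 | $1/9$ | $5/18$ | $4/9$ |

Every receiver gets a total of $1$ in every group, so the first constraint in (1) holds. An expensive sender lies in ten groups of the last type, so its acyclic sum is $40/9$ for every ordering.

Now consider a cheap sender, and an ordering of the other six users in which $m$ cheap users follow the first expensive one. Among these six users there are $4$, $12$ and $4$ triples with zero, one and two expensive members. An expensive user comes first in at least $\binom m2$ triples of the second kind, and in exactly $m$ triples of the third kind. The acyclic sum is therefore at most
$$\frac43+6+\frac49+\frac16\Big(m-\binom m2\Big)\ \le\ \frac{143}{18}.$$
So (1) has a solution of cost
$$5\cdot2\cdot\frac{143}{18}+2\cdot3\cdot\frac{40}9=\frac{955}9<\frac{960}9 .$$

(b) If a triple $\{i,j,l\}$ has $w_l=w_i+w_j$, then both $\{i,j\}$ and $\{i,j,l\}$ are cheapest sender sets. Switching between them keeps equality in (5). It moves the load vector by a nonzero multiple of $\mathbf e_i+\mathbf e_j-\mathbf e_l$, where $\mathbf e_i$ is the $i$-th unit vector.

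For the Fibonacci weights, such ties occur in $\{n,n+1,n+2\}$ for every $n\in[K-2]$, and also in $\{1,3,4\}$. A vector $\mathbf u$ orthogonal to all these directions satisfies the Fibonacci recurrence and $u_1=u_2$, so it is a multiple of $\mathbf w$. The directions thus span a space of dimension $K-1$. The face defined by (5) therefore has dimension $K-1$, and it is a facet. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] M. Ji, G. Caire, and A. F. Molisch, "Fundamental limits of caching in wireless D2D networks," *IEEE Trans. Inf. Theory*, vol. 62, no. 2, 2016.

[3] Ç. Yapar, K. Wan, R. F. Schaefer, and G. Caire, "On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery," *IEEE Trans. Commun.*, vol. 67, no. 12, 2019; arXiv:1901.05921.

[4] F. Arbabjolfaei, B. Bandemer, Y.-H. Kim, E. Şaşoğlu, and L. Wang, "On the capacity region for index coding," in *Proc. IEEE ISIT*, 2013.

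[5] P. Krishnan, L. Natarajan, and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459.

[6] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[7] A. Tebbi and C. W. Sung, "Coded caching in partially cooperative D2D communication networks," arXiv:1709.06281.

[8] A. Phatak and M. K. Varanasi, "An improved coded caching scheme for partially cooperative D2D networks," in *Proc. IEEE ISIT*, 2022.

[9] Rashid Ummer N.T., K. K. K. Namboodiri, and B. S. Rajan, "A novel coded caching scheme for partially cooperative device-to-device networks," arXiv:2509.02532.

[10] Q. Yan, M. Wigger, S. Yang, and X. Tang, "A fundamental storage-communication tradeoff for distributed computing with straggling nodes," arXiv:1901.07793.

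[11] N. Shakya, F. Li, and J. Chen, "Distributed computing with heterogeneous communication constraints: The worst-case computation load and proof by contradiction," arXiv:1802.00413.

[12] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Device-to-device coded caching with distinct cache sizes," arXiv:1903.08142.

[13] W. Wang, N. Liu, and W. Kang, "Three-user D2D coded caching with two random requesters and one sender," arXiv:2209.10225.

[14] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

[15] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, no. 1, 1986.

[16] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, 2010.
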